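\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\pf{\noindent\underline{\emph{Proof:}} }
\def\ep{\hfill$\Box$\medskip}

\begin{document}

\title{Price locking in a nonzero-sum stochastic impulse game between energy retailers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two energy retailers who buy at a common wholesale price and pay a fixed cost for each change of tariff, and we ask whether they change their prices at the same instants. Strategies are pure and open-loop, and payoffs are undiscounted. We first prove that the game of Aïd, Ben Ajmia, Gaïgi and Mnif, with the uncapped payoffs of their simulations, has no Nash equilibrium with finite payoffs, whatever the parameters. We then study its affine version, which has untruncated market shares, unrestricted price changes and no terminal payoff. For a Black--Scholes wholesale price, this game has equilibria. If the ratio of the larger fixed cost to the smaller is at most a constant $\varrho^*>1$, two retailers who start from the same price post identical prices at all times, in every equilibrium. The constant depends only on the drift, the volatility and the horizon. For deterministic wholesale prices, the sharp threshold is $9/4$. For wholesale prices with a random jump, locking can fail at every ratio above $1$.
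\end{abstract}

\noindent{\bf Key words:} impulse games, open-loop Nash equilibrium, menu costs, synchronisation, retail energy markets.

\vspace{2mm}
\noindent{\bf MSC Classification (2020):} 91A15, 49N25, 93E20, 91B24.

\tableofcontents

\section{Introduction}

In this paper, we ask when two competing retailers with different intervention costs must act at exactly the same instants. The verification approach to nonzero-sum stochastic impulse games is due to Aïd et al.\ \cite{ABCCV}, and Basei, Cao and Guo \cite{BCG} extended it to many players. It produces particular equilibria and does not describe the others. Sadana, Reddy and Zaccour \cite{SRZ} compared open-loop and feedback equilibria in deterministic games where one player uses impulses.

Building on the one-retailer model of Basei \cite{Basei}, Aïd, Ben Ajmia, Gaïgi and Mnif \cite{ABGM} proposed a game between two energy retailers in which simultaneous interventions are allowed. In their simulations, one fixed cost is twice the other, and the retailers move at nearby but distinct times. They relate this to the view of the British regulator that the timing of price announcements may indicate tacit coordination.

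Synchronisation is an old theme in the theory of price setting. Ball and Romer \cite{BR} and Bhaskar \cite{Bha} study firms that adjust at fixed intervals and choose their phase. Neiman \cite{Nei} studies a two-firm game with state-dependent pricing numerically. The closest analytical result that we know is that of Sheshinski and Weiss \cite{SW}. For a multiproduct monopoly under deterministic inflation, with positive interactions between prices, they show that synchronisation is reached from a broad set of initial conditions. The symmetry of equilibria between \emph{identical} players is a classical topic for supermodular games, see Amir, Jakubczyk and Knauff \cite{AJK}. We know of no result that forces firms with \emph{unequal} costs to choose the same random times and the same prices in every equilibrium.

We use the definition of Nash equilibrium in Section 2 of \cite{ABGM}. A strategy is a sequence of stopping times and impulses, and a deviation leaves the rival's sequence unchanged. This is an open-loop notion. We make no claim about feedback equilibria, which are what quasi-variational inequalities describe, nor about the capped payoffs used in the theoretical part of \cite{ABGM}.

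Our first result is that, with the payoffs used in the simulations of \cite{ABGM}, there is no equilibrium with finite payoffs. At high wholesale prices, the truncation of market shares turns the game into Bertrand competition with fixed costs. Such competition can lack pure equilibria already in one period, see Saporiti and Coloma \cite{SC}. We therefore pass to the affine game, in which we remove the truncation, the constraints on price changes and the terminal payoff. This game has an equilibrium for all costs.

Our main result concerns the affine game with a Black--Scholes wholesale price. If the ratio of the costs is close enough to $1$, then in every equilibrium the two prices coincide from the first time that they are equal or change together. The admissible range of ratios does not depend on the level of the costs, the intensity of competition or the initial state. So the retailer with the lower cost makes no use of her advantage, even when costs are small and prices change very often. In the same range, all equilibrium prices approach the static Nash price as the costs vanish. In this model, exact synchronisation is thus a necessary feature of competitive pricing.

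The proof starts by letting each retailer copy the other. This bounds the mean square of the price spread by a small multiple of a term which is \emph{linear} in the spread. The work is to show that this term is in fact of quadratic order, without any Markov structure. This step depends on the wholesale dynamics. For deterministic prices and a common initial tariff we obtain the sharp threshold $9/4$, whereas a single random jump can destroy locking at any ratio above $1$. We do not determine the best threshold in the Black--Scholes case.

Section \ref{sec:model} defines the two games, and Section \ref{sec:non} proves the nonexistence result. Section \ref{sec:prop} gives existence and a priori estimates for the affine game. The locking theorem is proved in Section \ref{sec:lock}. Section \ref{sec:other} treats deterministic prices and price spikes.

\section{The model}\label{sec:model}

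\subsection{Wholesale price and market shares}

Let $W$ be a Brownian motion with augmented filtration $(\mathcal F_t)$, and let $T>0$. We write $\E_s$ and $\P_s$ for conditioning on $\mathcal F_s$. Except in Section \ref{sec:other}, the wholesale price satisfies
\begin{equation}\label{BS}
dX_t=X_t(\mu\,dt+\sigma\,dW_t),\qquad X_0=x>0,\quad \mu\in\R,\quad\sigma>0.
\end{equation}
Retailer $i\in\{1,2\}$ posts a right-continuous piecewise constant price $Y^i$, with $Y^i_{0-}=y^i$. Her rival is always denoted by $j$. Each intervention costs her $c_i$, and we assume
\[
c_1\ge c_2>0,\qquad \varrho:=c_1/c_2 .
\]
For a constant $\Delta>0$, the affine and truncated market shares are
\[
\pi_0(z)=\frac{\Delta-z}{2\Delta},\qquad \pi(z)=(\pi_0(z)\vee0)\wedge1 .
\]

\subsection{The truncated game}

Here $y^1,y^2>0$. A strategy is a nondecreasing sequence of stopping times in $[0,T)$, together with impulses that are measurable at these times. An impulse adds to $\log Y^i$ an element of $[\lambda\zeta_{min},\lambda\zeta_{max}]$, where $\lambda>0$ and $\zeta_{min}<0<\zeta_{max}$. Several impulses may be made at one instant, and their total number $\mathcal N^i$ must be integrable.

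Let $\nu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. The payoff is
\[
J^i=\E\Big[\int_{[0,T]}f^i\,d\nu-c_i\mathcal N^i\Big],\qquad f^i_t=(Y^i_t-X_t)\,\pi(Y^i_t-Y^j_t).
\]
Since $f^i\ge-X$, it is well defined in $(-\infty,\infty]$. This is the specification of \cite[Section 7]{ABGM} before localisation on a grid, with arbitrary parameter values.

\subsection{The affine game}

Here a strategy is any real, adapted, right-continuous step process $Y^i$ on $[0,T)$ with $\E[\int_0^T(Y^i)^2dt+N(Y^i)]<\infty$, where $N$ counts the jumps in $[0,T)$. The payoff is
\[
J^i=\E\Big[\int_0^T(Y^i_t-X_t)\,\pi_0(Y^i_t-Y^j_t)\,dt-c_iN(Y^i)\Big].
\]

\begin{Definition}
In either game, a Nash equilibrium is a pair of strategies such that each retailer's strategy maximises her payoff when the strategy of her rival is held fixed.
\end{Definition}

Without intervention costs, the static Nash price is $X+\Delta$. We set
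\[
U^i=Y^i-\Delta,\quad e^i=U^i-X,\quad r^i=2e^i-e^j,\quad \delta=Y^1-Y^2,\quad k_i=2\Delta c_i .
\]
We call $e^i$ the pricing error and $\delta$ the spread, and we write $|e|^2=(e^1)^2+(e^2)^2$. Note that
\begin{equation}\label{rd}
r^1=e^2+2\delta,\qquad r^2=e^2-\delta .
\end{equation}
The running payoff of the affine game, multiplied by $2\Delta$, is $\Delta^2+\Delta e^j-(e^i)^2+e^ie^j$. Completing the square, we see that retailer $i$ minimises
\begin{equation}\label{loss}
\E\Big[\int_0^T\Big(U^i_t-\frac{X_t+U^j_t}{2}\Big)^2dt+k_iN(U^i)\Big].
\end{equation}
We call $(X+U^j)/2$ her target. The integrand in \eqref{loss} equals $(r^i)^2/4$.

\begin{Remark}
A deviation that starts at a stopping time $s$ can be restricted to any event of $\mathcal F_s$. The equilibrium inequalities therefore hold conditionally on $\mathcal F_s$. For the same reason, $\mathcal F_s$-measurable variables may be treated as bounded when we check admissibility.
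\end{Remark}

\section{Nonexistence in the truncated game}\label{sec:non}

The following result explains why the question of synchronisation has to be asked in a modified game.

\begin{Theorem}
For all values of the parameters and all $x,y^1,y^2>0$, the truncated game has no Nash equilibrium with finite payoffs.
\end{Theorem}

\pf Suppose that there is one. Constants $C$ may depend on the parameters and the initial state. We use two simple facts. A change of $a$ in the log-price takes at most $C(1+|a|)$ impulses. Also, for $a>0$, the maps $y\mapsto y\vee a$ and $y\mapsto y+a$ send admissible impulses to admissible impulses.

\medskip\noindent{\bf Step 1:} \emph{Prices are bounded below.} The function $y\mapsto(y-X)\pi(y-Y^j)$ is strictly increasing on $(0,\Delta/2]$, since its slope there is $1$ or $(\Delta-2y+Y^j+X)/(2\Delta)$. Put $\eta=\min(y^1,y^2,\Delta/2)$. The deviation $Y^i\vee\eta$ shows that $Y^i\ge\eta$.

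\medskip
In Steps 2 to 4 we fix $t\le T/2$ and work on $\{X_t\ge2\}$. Integrals are over $[t,T]$. Let $n_i$ be the $\mathcal F_t$-conditional mean number of impulses of retailer $i$ in $(t,T)$, and put
\[
m^i=Y^i-X,\qquad R_i=\E_t\!\int f^id\nu,\qquad L=\log X_t+|\log(Y^1_t/Y^2_t)|.
\]
The sum $f^1+f^2$ is a weighted average of $m^1$ and $m^2$, and it equals their minimum when $|m^1-m^2|\ge\Delta$. Hence
\begin{equation}\label{total}
R_1+R_2\le \E_t\!\int (m^1\wedge m^2)\,d\nu+C .
\end{equation}

\noindent{\bf Step 2:} \emph{We have $n_1+n_2\le CL$.} Retailer $i$ can keep her price above $X$ by making maximal upward impulses whenever necessary. By Step 1, this takes at most $CL$ impulses on average. So
\begin{equation}\label{IR}
R_i\ge c_in_i-CL .
\end{equation}
She can also undercut her rival permanently. Fix $\eps\in(0,1)$ and let $K=\lambda\max(|\zeta_{min}|,\zeta_{max})/\eps$. Choose $\gamma_0\in(0,1)$ such that $\pm\log(1-\gamma_0)$ are admissible impulses. Let $\hat Y$ be the step process that is reset to $Y^j$ at time $t$ and whenever $|\log(Y^j/\hat Y)|$ would exceed $K$. Retailer $i$ posts
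\[
(1-\gamma)Y^j,\qquad \gamma=\gamma_0\wedge\frac{\Delta\exp(K)}{\hat Y}.
\]
She needs at most $CL$ impulses at time $t$, one for each impulse of her rival, and one for each later reset. The mean number is at most $(1+\eps)n_j+CL$.

If $\gamma<\gamma_0$, then $\Delta\le\gamma Y^j\le\Delta\exp(2K)$, and she serves the whole market. If $\gamma=\gamma_0$, then $Y^j\le C$, and her running payoff is at least $-X$. In both cases it is at least $m^j-C$. Therefore
\[
R_i-c_in_i\ge\E_t\!\int m^jd\nu-(1+\eps)c_in_j-CL .
\]
Using \eqref{total}, and \eqref{IR} for retailer $j$, we obtain
\[
c_in_i+c_jn_j\le(1+\eps)c_in_j+CL .
\]
If $c_1>c_2$, take $i=2$ and $\eps c_2<c_1-c_2$. If $c_1=c_2$, take $\eps=1/2$ and add the two inequalities. The claim follows.

\medskip\noindent{\bf Step 3:} \emph{Margins are small.} Divide $[t,T]$ into $M$ equal intervals, and let $\hat X$ be $X$ frozen at their left endpoints. Then $\E_t\int|X-\hat X|d\nu\le CX_t/\sqrt M$. Let retailer $i$ post
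\[
(Y^j-\Delta)\vee(\hat X+\Delta).
\]
Whichever term is the larger, her running payoff is at least $(m^j)^+-2\Delta-2|X-\hat X|$.

The logarithm of this price is $2$-Lipschitz in $\log Y^j$ and $1$-Lipschitz in $\log\hat X$. At time $t$ it is within $CL$ of $\log Y^i_t$. By Step 2, she needs at most $C(L+M)$ impulses on average, so
\[
R_i\ge\E_t\!\int(m^j)^+d\nu-C\big(L+M+X_t/\sqrt M\big).
\]
We add these two inequalities and use \eqref{total}, together with $(m^1)^++(m^2)^+-m^1\wedge m^2\ge|m^1|$. With $M=\lceil X_t^{2/3}\rceil$, this gives
\begin{equation}\label{up}
\E_t\!\int|m^1|\,d\nu\le C\big(L+X_t^{2/3}\big).
\end{equation}

\noindent{\bf Step 4:} \emph{At high wholesale prices, the two prices are far apart.} Consider again $M$ equal intervals, of length $h\ge T/(2M)$. On such an interval $[a,a+h]$, we have $\inf_y\int_a^{a+h}|X_s-y|ds=X_ah^{3/2}\,\Xi$, where $\Xi$ is independent of $\mathcal F_a$ and has the law of
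\[
\inf_y\int_0^1\Big|\frac{\exp((\mu-\sigma^2/2)hs+\sigma\sqrt hW_s)-1}{\sqrt h}-y\Big|\,ds .
\]
This variable is a.s.\ positive and continuous in $h\in[0,T]$, the fraction being $\sigma W_s$ at $h=0$. So there is $\kappa_0>0$, independent of $t$, $M$ and $a$, with $\P_t(X_a\Xi\ge\kappa_0X_t)\ge1/2$. Counting only the intervals inside which retailer $1$ makes no impulse, we get
\[
\E_t\!\int|m^1|\,d\nu\ge\kappa_0X_th^{3/2}(M/2-n_1).
\]
Take $M=\lceil4n_1\rceil+1\le CL$ and compare with \eqref{up}. This gives $X_t\le C\sqrt L\,(L+X_t^{2/3})$. If $L\le2\sqrt{X_t}$, it follows that $X_t\le CX_t^{11/12}$. Hence there is a constant $x^*$ such that, for every $t\le T/2$,
\begin{equation}\label{far}
|\log(Y^1_t/Y^2_t)|\ge\sqrt{X_t}\quad\text{a.s.\ on }\{X_t\ge x^*\}.
\end{equation}

\noindent{\bf Step 5:} \emph{A contradiction.} Let $B$ be large, and let $A=\{X_{T/4}\ge2B\}$, an event of positive probability. Let $\tau$ be the first time after $T/4$ at which $X$ equals $X_{T/4}/2$, capped at $T/2$. By \eqref{far} and Step 1, on $A$ and for a.e.\ $t\in[T/4,\tau)$,
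\[
|Y^1_t-Y^2_t|\ge\eta(\exp(\sqrt B)-1)\ge B+\Delta .
\]
Either retailer can therefore add $B$ to her price on this set without changing the market shares. This takes at most $C\log B$ additional impulses. The gains from these two deviations add up to at least
\[
\big(B\,\E[\tau-T/4]-C\log B\big)\P(A),
\]
which is positive for large $B$. So one of the deviations is profitable. \ep

\section{Properties of the affine game}\label{sec:prop}

From now on we consider only the affine game.

\subsection{Existence of an equilibrium}

We use the classical fact that a duopoly with linear demand has a potential, see Slade \cite{Sla} and Monderer and Shapley \cite{MS}.

\begin{Proposition}
Under \eqref{BS}, the affine game has a Nash equilibrium for all costs and all initial states.
\end{Proposition}

\pf Let $Q(u)=u_1^2-u_1u_2+u_2^2$ and
\[
\Lambda(x,u)=Q(u_1-x,u_2-x)=Q(u)-x(u_1+u_2)+x^2\ge0 .
\]
A deviation by one retailer changes her loss \eqref{loss} and the functional
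\[
\Phi(U)=\E\Big[\int_0^T\Lambda(X,U)\,dt+k_1N(U^1)+k_2N(U^2)\Big]
\]
by the same amount. It suffices to find a minimiser of $\Phi$. Let $V(t,x,u)$ be the value of this impulse control problem. We have $0\le V\le C(1+x^2)$, and $V\to0$ locally uniformly as $t\to T$.

\medskip\noindent{\bf Step 1:} \emph{Continuity and compactness.} By Brownian scaling, we pose all the problems with $t<T$ on $[0,1]$, with one Brownian motion. For fixed intervention times and new prices, the cost is continuous in $(t,x,u)$. So $V$ is upper semicontinuous.

Now let $(t_n,x_n)\to(t,x)$ with $t<T$, and let $u_n\to u$ in $[-\infty,\infty]^2$. Let $u^0$ be $u$ with its infinite coordinates replaced by $0$. We claim that
\begin{equation}\label{lsc}
\liminf_n V(t_n,x_n,u_n)\ge V(t,x,u^0).
\end{equation}
Take $1/n$-optimal controls. They are bounded in $L^2$. Choose $B_n\to\infty$ smaller than the moduli of the diverging coordinates of $u_n$, and replace by $0$ every value of $U^1$ or $U^2$ whose modulus exceeds $B_n$.

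This adds no jump. It does not increase $Q$, because $Q(u)\ge Q(0,u_2)$ when $|u_1|\ge|u_2|$. It affects a set of vanishing measure, so the linear term of $\Lambda$ changes by $o(1)$ in $L^1$. Replacing the remaining initial data by their limits also costs $o(1)$. This proves \eqref{lsc}, and in particular $V$ is continuous.

\medskip\noindent{\bf Step 2:} \emph{An optimal control.} By \eqref{lsc}, for $t<T$ the infimum
\[
\mathcal MV(t,x,u)=\inf\Big\{\sum_{i\in I}k_i+V(t,x,w):\ \emptyset\ne I\subset\{1,2\},\ w_l=u_l\text{ for }l\notin I\Big\}
\]
is attained and continuous. Since $V$ is continuous, the dynamic programming principle holds in its usual form:
\[
V(t,x,u)=\inf_{\tau}\E\Big[\int_t^\tau\Lambda(X_s,u)ds+\mathcal MV(\tau,X_\tau,u)\one_{\tau<T}\,\Big|\,X_t=x\Big].
\]
This stopping problem has a continuous value and a lower semicontinuous stopping cost of quadratic growth. So the first time at which the two agree is optimal \cite[Corollary 2.9]{PS}.

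We stop at that time, move to a Borel selection of the minimisers in $\mathcal MV$, and repeat. Since $V\ge0$, the expected cost up to the $n$-th intervention is at most the initial value, for every $n$. Each intervention costs at least $k_2$, so their number is integrable. By monotone convergence, the resulting control is admissible and optimal. \ep

\subsection{Optimality conditions}

We now fix an \emph{arbitrary} equilibrium. This subsection does not use \eqref{BS}. For every admissible deviation $U^i+q$,
\begin{equation}\label{dev}
\E\Big[\int_0^T(q^2+q\,r^i)\,dt+k_i\big(N(U^i+q)-N(U^i)\big)\Big]\ge0 .
\end{equation}
For a stopping time $s$, let $\tau^i_s$ be the first jump time of $Y^i$ strictly after $s$, or $T$ if there is none. We set
\[
s'=\tau^1_s\wedge\tau^2_s,\qquad \ell_s=\E_s[s'-s],\qquad h^i_s=\E_s[\tau^i_s-s],\qquad p^i_s=\E_s\int_s^{\tau^i_s}r^i\,dt .
\]
Statements about $s$ are understood a.s.\ on $\{s<T\}$.

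\begin{Lemma}\label{foc}
We have $(p^i_s)^2\le4k_ih^i_s$. On the event that $Y^i$ jumps at $s$, by an amount $\zeta$, we also have
\[
p^i_s=0,\qquad \zeta^2h^i_s\ge k_i,\qquad k_i\,\P_s(s'=\tau^i_s)\le\E_s\int_s^{s'}(\zeta^2-\zeta r^i)\,dt .
\]
\end{Lemma}

\pf For $a\in\R$, the deviation $q=a\one_{[s,\tau^i_s)}$ adds at most one jump, and none if $Y^i$ jumps at $s$. This gives the bound on $p^i_s$ and the identity $p^i_s=0$. The choice $a=-\zeta$ removes a jump, so $\zeta^2h^i_s\ge k_i$. Finally, $q=-\zeta\one_{[s,s')}$ postpones the jump to $s'$. It never increases the number of jumps, and it saves one when $s'=\tau^i_s$. \ep

Let $S$ be the first time at which the two prices are equal or jump together. We put $S=0$ if $y^1=y^2$, and $S=T$ if there is no such time. We also write
\[
D(s)=\E\int_s^T\delta_t^2\,dt,\qquad G(s)=\E\int_s^T\delta_t\,e^2_t\,dt .
\]

\begin{Lemma}\label{swap}
We have $D(S)\le(\varrho-1)G(S)$ and $D(0)\le(\varrho-1)G(0)+2k_1$.
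\end{Lemma}

\pf Let retailer $i$ copy her rival's price on $[s,T)$, and let $n_i$ be the resulting change in her expected number of jumps. We apply \eqref{dev} with $q=-\delta\one_{[s,T)}$ for $i=1$ and $q=\delta\one_{[s,T)}$ for $i=2$. By \eqref{rd},
\begin{equation}\label{copy}
G(s)+D(s)\le k_1n_1,\qquad -G(s)\le k_2n_2 .
\end{equation}
Hence $D(s)\le(\varrho-1)G(s)+k_1(n_1+n_2)$. Only the jumps at $s$ contribute to $n_1+n_2$. So this sum is at most $2$, and it is at most $0$ when $s=S$. \ep

\subsection{Bounds on pricing errors and holding times}\label{sec:bounds}

In this subsection and in Section \ref{sec:lock}, we assume \eqref{BS} and $\varrho\le2$. Dividing $X,U^1,U^2$ by $\sqrt{k_2}$ preserves \eqref{BS} and the form of \eqref{loss}. We may therefore normalise
\[
k_2=1,\qquad k_1\in[1,2].
\]
\emph{All constants now depend only on $(\mu,\sigma,T)$.} The natural size of a price change is
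\[
\beta_t=\sqrt{1+X_t}.
\]
By Itô's formula, $d\beta=b\,dt+a\,dW$, with
\begin{equation}\label{ab}
|b|\le C\beta,\qquad \tfrac{\sigma^2}{4}(\beta^2-2)\le a^2\le\tfrac{\sigma^2}{4}\beta^2 .
\end{equation}
The ratio $\beta_t^2/\beta_s^2$ lies between $1$ and $X_t/X_s$. So for each real $m$,
\begin{equation}\label{mom}
\E_s\sup_{s\le t\le T}\beta_t^m\le C_m\beta_s^m .
\end{equation}
Let $\bar s$ be the first time after $s$ at which $|\beta-\beta_s|=1/2$. For $s\le t\le\bar s$,
\begin{equation}\label{near}
\beta_s/2\le\beta_t\le2\beta_s,\qquad |X_t-X_s|\le2(\beta_s\wedge\beta_t).
\end{equation}
For a stopping time $\tau\in[s,T]$, Itô's formula for $(\beta-\beta_s)^2$ gives
\begin{equation}\label{exit}
\P_s(\bar s\le\tau)\le C\,\E_s\int_s^{\bar s\wedge\tau}\beta^2dt\le C\beta_s^2\,\E_s[\tau-s].
\end{equation}
Applying \eqref{mom} at time $\bar s$, we deduce
\begin{equation}\label{exit2}
\E_s[\beta_\tau^m\one_{\bar s\le\tau}]\le C_m\beta_s^{m+2}\,\E_s[\tau-s].
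\end{equation}

\begin{Lemma}\label{energy}
For all stopping times $s\le\tau\le T$,
\[
\E_s\int_s^\tau|e|^2dt\le C+C\,\E_s\int_s^\tau\beta^2dt .
\]
\end{Lemma}

\pf Put $s_0=s$, $s_{n+1}=\bar s_n$, and $\hat X=X_{s_n}$ on $[s_n,s_{n+1})$. Then $|\hat X-X|\le2\beta$. By \eqref{exit}, the number $M$ of indices $n\ge1$ with $s_n\le\tau$ satisfies $\E_sM\le C\E_s\int_s^\tau\beta^2dt$.

Let retailer $i$ replace $U^i$ by $(\hat X+U^j)/2$ on $[s,\tau)$. If $N^i$ counts the jumps of $U^i$ in $(s,\tau)$, the equilibrium property gives
\[
\frac1{k_i}\,\E_s\int_s^\tau\Big(\frac{(r^i)^2}{4}-\beta^2\Big)dt\le2+\E_s[M+N^j-N^i].
\]
When we add the two inequalities, $N^1$ and $N^2$ cancel. We conclude with $(r^1)^2+(r^2)^2\ge|e|^2$. \ep

Taking $s=0$ and $\tau=T$, and undoing the normalisation, we see that all equilibria are nearly competitive when costs are small.

\begin{Corollary}\label{comp}
If $\varrho\le2$, every equilibrium satisfies, in the original units,
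\[
\E\int_0^T(Y^i_t-X_t-\Delta)^2dt\le C\big(k_2+x\sqrt{k_2}\big),\qquad i=1,2.
\]
\end{Corollary}

The next lemma uses $\sigma>0$ to show that no price is held for long. We write $O_{s,t}=\sup_{s\le v\le t}|X_v-X_s|$.

\begin{Lemma}\label{hold}
Let $s\le\tau\le\tau^i_s$ be stopping times. Then

\noindent(i) $\E_s\int_s^\tau(\beta^2+|e|^2)\,dt\le C$,

\noindent(ii) $\E_s[(\tau-s)^2]\le C\beta_s^{-4}$,

\noindent(iii) $\E_s\int_s^\tau O_{s,t}\,dt\le C_0\,\beta_s\,\E_s[\tau-s]$, for a constant $C_0$.
\end{Lemma}

\pf (i) Put $\xi_t=\beta_t-\sqrt{1+(U^i_s)^+}$. On $[s,\tau)$ we have $\beta|\xi|\le|X-(U^i_s)^+|\le|e^i|$. Let $\eps\in(0,1)$. By \eqref{ab} and $\cos z\ge1-z^2/2$, the drift of $-\cos(\eps\xi)$ is at least
\[
-C\eps\beta+\frac{\eps^2\sigma^2}{8}(\beta^2-2)-\frac{\eps^4\sigma^2}{16}(e^i)^2\ \ge\ \frac{\eps^2\sigma^2}{16}\big(\beta^2-\eps^2(e^i)^2\big)-C .
\]
As the cosine is bounded, $\E_s\int_s^\tau\beta^2dt\le C_\eps+\eps^2\,\E_s\int_s^\tau|e|^2dt$. For small $\eps$, this and Lemma \ref{energy} give (i).

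(ii) Let $A=\int_s^{\tau^i_s}\beta^2dt$. On $\{s\le t<\tau^i_s\}$ we have $\tau^i_t=\tau^i_s$, so (i) gives $\E_t\int_t^{\tau^i_s}\beta_v^2\,dv\le C$. Following Khas'minskii's classical argument, we write $A^m$ as $m!$ times an integral over ordered times and condition successively. This gives $\E_sA^m\le m!\,C^m$. Since $\tau-s\le A\sup_{[s,T]}\beta^{-2}$, (ii) follows from \eqref{mom} and the Cauchy--Schwarz inequality.

(iii) By Doob's inequality,
\[
\E_sO_{s,\tau}^2\le C\,\E_s\int_s^\tau X^2dt\le C\,\E_s\Big[A\sup_{[s,T]}\beta^2\Big]\le C\beta_s^2 .
\]
With (ii), this yields $\E_s[(\tau-s)O_{s,\tau}]\le C/\beta_s$. We apply this bound at time $\bar s$, on $\{\bar s<\tau\}$. Since $O_{s,t}\le2\beta_s+O_{\bar s,t}\one_{\bar s<t}$, we obtain
\[
\E_s\int_s^\tau O_{s,t}\,dt\le2\beta_s\,\E_s[\tau-s]+C\beta_s^{-1}\,\P_s(\bar s<\tau).
\]
Now \eqref{exit} gives (iii). \ep

In particular $h^i_s\le C\beta_s^{-2}$. By Lemma \ref{foc}, there is a constant $\kappa>0$ such that
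\begin{equation}\label{jump}
|p^i_s|\le C/\beta_s,\qquad\text{and}\qquad|\zeta|\ge2\kappa\beta_s\ \text{ if $Y^i$ jumps by $\zeta$ at $s$.}
\end{equation}
Pricing errors need not be bounded. However, just after an intervention they can be large only if the spread is large.

\begin{Proposition}\label{point}
On the event that at least one price jumps at $s$, we have $|e_s|\le C(|\delta_s|+\beta_s)$ and
\begin{equation}\label{avg}
\E_s\int_s^{s'}|e|\,dt\le C(|\delta_s|+\beta_s)\,\ell_s .
\end{equation}
\end{Proposition}

\pf Let $K=10C_0$ and $K'=2KC_0$. Define $\psi^i$ to be zero before the first jump of $Y^i$. For each jump time $s$ of $Y^i$, set
\[
\psi^i_t=\Big(|e^i_s|-\tfrac12|e^j_s|-K\beta_s-K'\Big)^+,\qquad s\le t<\tau^i_s .
\]
This process is integrable, because $\psi^i\le|U^i|+\sup_{[0,T]}X$. We show that it vanishes.

Fix a jump time $s$ of $Y^i$, and let $t\in[s,\tau^i_s)$. If $t<\tau^j_s$, then $|e^j_t|\le|e^j_s|+O_{s,t}$. Otherwise, let $v$ be the last jump time of $Y^j$ in $(s,t]$. We have
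\[
|e^j_t|\le|e^j_v|+2O_{s,t},\qquad |e^i_v|\le|e^i_s|+O_{s,t},\qquad \beta_v\le\beta_s+O_{s,t}/\beta_s .
\]
In this case, the definition of $\psi^j$ gives
\[
|e^j_t|\le\psi^j_t+\tfrac12|e^i_s|+K\beta_s+K'+\big(\tfrac52+K/\beta_s\big)O_{s,t}.
\]

Write $\langle F\rangle=(h^i_s)^{-1}\E_s\int_s^{\tau^i_s}F_t\,dt$, and let $\alpha=\langle\one_{[\tau^j_s,T)}\rangle\in[0,1]$. The identity $p^i_s=0$ reads $2\langle e^i\rangle=\langle e^j\rangle$. Also $\langle O_{s,\cdot}\rangle\le C_0\beta_s$ by Lemma \ref{hold}(iii). Hence $2|e^i_s|\le2C_0\beta_s+\langle|e^j|\rangle$, and the two bounds on $|e^j_t|$ yield
\[
(2-\alpha/2)\,|e^i_s|\le(1-\alpha)|e^j_s|+\langle\psi^j\rangle+(K+5C_0)\beta_s+K'+KC_0 .
\]
We divide by $2-\alpha/2$, which is at least $3/2$ and at least $2(1-\alpha)$. By the choice of $K$ and $K'$, we get $\psi^i_s\le\frac23\langle\psi^j\rangle$.

Multiplying by $h^i_s$, taking expectations and summing over the jump times of $Y^i$, we obtain
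\[
\E\int_0^T\psi^i\,dt\le\frac23\,\E\int_0^T\psi^j\,dt,\qquad i=1,2 .
\]
So $\psi^1=\psi^2=0$. Since $|e^j_s|\le|e^i_s|+|\delta_s|$, the first claim follows. Then \eqref{avg} follows from Lemma \ref{hold}(iii) with $\tau=s'$. \ep

\section{Locking theorem}\label{sec:lock}

We keep the assumptions and the normalisation of Section \ref{sec:bounds}. In view of Lemma \ref{swap}, we need a bound $G\le CD$. Where the spread is at least of order $\beta$, it follows from \eqref{avg}. Where the spread is small, we use the first-order condition of a retailer who has just moved. This leaves a remainder if her rival then moves alone. Such a move opens a large spread, and the following lemma shows that this spread controls the remainder.

\begin{Lemma}\label{open}
On the event that $Y^j$ jumps at $s$, $Y^i$ does not, and $|\delta_{s-}|\le\kappa\beta_s$, we have
\[
\beta_s|p^i_s|\le C\delta_s^2\ell_s .
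\]
\end{Lemma}

\pf Let $\zeta$ be the jump of $Y^j$. By \eqref{jump}, $|\delta_s|\ge|\zeta|/2\ge\kappa\beta_s$. So \eqref{avg} gives $\E_s\int_s^{s'}|e|\,dt\le C|\delta_s|\ell_s$. The last inequality of Lemma \ref{foc}, applied to retailer $j$, then gives
\[
\P_s(s'=\tau^j_s)\le C\delta_s^2\ell_s .
\]
By conditioning at $s'$,
\begin{equation}\label{rec}
p^i_s=\E_s\int_s^{s'}r^i\,dt+\E_s\big[p^i_{s'}\one_{s'<\tau^i_s}\big].
\end{equation}
On $\{s'<\tau^i_s\}$ we have $s'=\tau^j_s$ and $|p^i_{s'}|\le C/\beta_{s'}$. We split this event according to whether $\bar s\le s'$, and use \eqref{near} and \eqref{exit2}. We obtain
\[
\beta_s|p^i_s|\le C\beta_s|\delta_s|\ell_s+C\,\P_s(s'=\tau^j_s)+C\beta_s^2\ell_s\le C\delta_s^2\ell_s .
\]
\ep

\begin{Lemma}\label{quad}
On the event that at least one price jumps at $s$,
\[
\Big|\delta_s\,\E_s\int_s^{s'}e^2_t\,dt\Big|\le C\delta_s^2\ell_s+C\,\E_s\big[\delta_{s'}^2\ell_{s'}\one_{s'<T}\big].
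\]
\end{Lemma}

\pf If $|\delta_s|\ge\kappa\beta_s/2$, this follows from \eqref{avg}. Suppose that $|\delta_s|<\kappa\beta_s/2$ and that $Y^i$ jumps at $s$. Then $p^i_s=0$, so \eqref{rd} and \eqref{rec} give
\[
\Big|\delta_s\,\E_s\int_s^{s'}e^2_t\,dt\Big|\le2\delta_s^2\ell_s+\E_s\big[|\delta_s\,p^i_{s'}|\one_{s'<\tau^i_s}\big].
\]
On $\{s'<\tau^i_s\}$, only $Y^j$ jumps at $s'$, and $\delta_{s'-}=\delta_s$. We distinguish two cases.

\smallskip\noindent$\star$ If $|\delta_s|\le\kappa\beta_{s'}$, Lemma \ref{open} at time $s'$ gives $|\delta_s\,p^i_{s'}|\le C\delta_{s'}^2\ell_{s'}$.

\smallskip\noindent$\star$ If $|\delta_s|>\kappa\beta_{s'}$, then $\beta_{s'}<\beta_s/2$, so $\bar s\le s'$. By \eqref{jump},
\[
|\delta_s\,p^i_{s'}|\le C|\delta_s|/\beta_{s'}\le C\delta_s^2\beta_{s'}^{-2}.
\]
By \eqref{exit2} with $m=-2$, this case contributes at most $C\delta_s^2\ell_s$. \ep

We can now prove the main result, which we state in the original units.

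\begin{Theorem}\label{main}
Assume \eqref{BS}. There are constants $\varrho^*>1$ and $C$, depending only on $(\mu,\sigma,T)$, such that the following holds for every Nash equilibrium of the affine game whenever $1\le c_1/c_2\le\varrho^*$.

\noindent(i) Almost surely, $Y^1=Y^2$ on $[S,T)$, where $S$ is the first time at which the prices are equal or jump together. In particular, if $y^1=y^2$, the retailers make the same price changes at the same instants throughout the game.

\noindent(ii) For arbitrary initial prices, $\E\int_0^T(Y^1_t-Y^2_t)^2dt\le C\Delta c_2$.
\end{Theorem}

\pf We normalise as above. Let $\theta_1,\theta_2,\dots$ be the successive times at which at least one price jumps, set equal to $T$ after the last one. Either $S$ is one of these times, or $S=0$ and $\delta=0$ on $[0,\theta_1)$.

We apply Lemma \ref{quad} at $\theta_n$, multiply by $\one_{S\le\theta_n<T}$, take expectations and sum over $n$. This gives
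\[
G(S)\le C_1D(S)
\]
for a constant $C_1\ge1$. Summing instead over all $\theta_n<T$, and bounding the contribution of $[0,\theta_1)$ by Lemma \ref{hold}(i), we get $G(0)\le C_1D(0)+C$.

Set $\varrho^*=1+1/(2C_1)$, which is less than $2$. For $\varrho\le\varrho^*$, Lemma \ref{swap} yields
\[
D(S)\le\tfrac12D(S),\qquad D(0)\le\tfrac12D(0)+C .
\]
Both quantities are finite. Hence $D(S)=0$, which proves (i) by right-continuity. Also $D(0)\le C$, which is (ii) in the original units. \ep

\begin{Remark}
The constant $\varrho^*$ produced by this proof is close to $1$. We do not know whether the theorem extends to the ratio $2$ used in \cite{ABGM}. The next section covers that ratio for deterministic prices.
\end{Remark}

\section{Other wholesale price dynamics}\label{sec:other}

\subsection{Deterministic prices}

Let $X\in L^2(0,T)$ be deterministic and let the filtration be trivial. This describes retailers who face a known forward curve.

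\begin{Theorem}
If $\varrho<9/4$ and $y^1=y^2$, then for every such $X$, every Nash equilibrium of the affine game satisfies $Y^1=Y^2$. If $\varrho\ge9/4$, this fails for a constant $X$ and a suitable common initial price.
\end{Theorem}

\pf Write $D=D(0)$, $G=G(0)$ and $n=N(Y^2)-N(Y^1)$. By \eqref{copy}, $k_2n\le G$.

Let $I_0$ be the possibly empty interval before the first jump of $Y^2$. Let $I_1,\dots,I_m$ be the subsequent intervals on which $Y^2$ is constant. Define $\bar\delta$ to be $0$ on $I_0$, and the average of $\delta$ on each $I_l$ with $l\ge1$. Put $\bar D=\int\bar\delta^2\le D$. By \eqref{rd} and Lemma \ref{foc},
\[
\int\bar\delta\,\delta=\bar D,\qquad\int\delta\,r^1=G+2D,\qquad\int\bar\delta\,r^1=\int\bar\delta\,(r^2+3\delta)=3\bar D .
\]

\noindent{\bf Step 1:} Let retailer $1$ post $Y^2-\bar\delta/2$, which has at most $N(Y^2)$ jumps. Then \eqref{dev} with $q=-\delta-\bar\delta/2$ gives
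\[
G+D+\bar D/4\le k_1n\le\varrho G .
\]

\noindent{\bf Step 2:} Choose $t_l\in I_l$ for each $l\ge1$. Let retailer $1$ post $y^1$ on $I_0$ and $Y^1_{t_l}$ on $I_l$. This price has at most $N(Y^1)$ jumps, so $\int(q^2+q\,r^1)\ge0$, where $q=-\delta$ on $I_0$ and $q=\delta_{t_l}-\delta$ on $I_l$.

We average this inequality over uniformly distributed points $t_l$. The mean of $q$ is $\bar\delta-\delta$, and the mean of $\int q^2$ is at most $2\int(\delta-\bar\delta)^2=2(D-\bar D)$. Therefore
\[
0\le2(D-\bar D)+3\bar D-(G+2D)=\bar D-G .
\]
Together with Step 1, this gives $D\le(\varrho-5/4)\bar D$. If $\varrho<9/4$, it follows that $D=0$.

\medskip\noindent{\bf Step 3:} Let $\varrho\ge9/4$ and let $X$ be constant. Put $z=2\sqrt{k_2/T}$ and $U^1_{0-}=U^2_{0-}=X+z$. Let retailer $1$ never move, and let retailer $2$ move once, at time $0$, to $U^2=X+z/2$.

Any strategy of retailer $i$ with a jump has loss at least $k_i$. Retailer $2$ sits on her target and loses $k_2$, while never moving would also cost her $Tz^2/4=k_2$. The target of retailer $1$ is $X+z/4$, so her loss is $9Tz^2/16=9k_2/4\le k_1$. This is an equilibrium with $Y^1\ne Y^2$. \ep

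\subsection{Price spikes}

Finally, we show that no threshold above $1$ is valid for all wholesale processes. The example is a spike that persists with small probability.

\begin{Proposition}
For every $\varrho>1$, there are a horizon, costs with $c_1/c_2=\varrho$, and a positive bounded process $X$ with at most one jump, such that the affine game in the filtration of $X$ has a Nash equilibrium with $y^1=y^2$ and $Y^1\ne Y^2$.
\end{Proposition}

\pf Choose $z>2$ and $\theta$ with $z/\varrho<\theta<z-1$. Put $k_2=\theta/p$ and $k_1=\varrho k_2$, where $p\in(0,1)$ is so small that $(z+1)^2/4<(1-p)k_2$. Let $T=1+H$ with $H$ large, and let
\[
a=1-\frac{2(z-2)}{3(1-p)H}.
\]
The process $X$ equals $z$ on $[0,1)$. On $[1,T]$, it stays at $z$ with probability $p$, and it equals $a$ otherwise. Starting from $U^1_{0-}=U^2_{0-}=0$, consider the following strategies.
\[
\begin{array}{c|c|c|c}
 & t<1 & t\ge1,\ X=z & t\ge1,\ X=a\\ \hline
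U^1&0&z&(1+a)/2\\
U^2&1&z&1
\end{array}
\]
In the three columns, the target of retailer $i$ is $b_i$, $z$ and $b_i'$, where
\[
b_1=\frac{z+1}2,\qquad b_2=\frac z2,\qquad b_1'=\frac{1+a}2,\qquad b_2'=\frac{1+3a}4 .
\]
Take any strategy. In each column, replace it by the one of its values there that is closest to the target. This increases neither the running loss nor the number of jumps. A best response is thus obtained by choosing the value $w$ on $[0,1)$ that minimises
\[
F_i(w)=(w-b_i)^2+k_i\one_{w\ne0}+(1-p)\min\{k_i,H(w-b_i')^2\}+p\min\{k_i,H(w-z)^2\}.
\]
For large $H$, we have $F_i(0)=b_i^2+k_i$. Let $A_i=\{w:H(w-b_i')^2\le k_i\}$, an interval that shrinks to $\{1\}$ as $H\to\infty$. Outside $A_i\cup\{0\}$, we have $F_i\ge(2-p)k_i>F_i(0)$. On $A_i$,
\[
F_i(w)=(w-b_i)^2+(1+p)k_i+(1-p)H(w-b_i')^2 .
\]
So $F_i(0)-\min_{A_i}F_i$ tends to $2b_i-1-pk_i$.

For $i=1$, this limit is $z-\varrho\theta<0$, and the best choice is $w=0$. For $i=2$, it is $z-1-\theta>0$, and the best choice lies in $A_2$. By the definition of $a$, the point $1$ belongs to $A_2$ for large $H$ and is the critical point of $F_2$ there. The strategies in the table are therefore best responses to each other. \ep

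\end{document}
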